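\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\spn}{\operatorname{span}}

\title{A Short Convergence Proof for the Local Multilevel Preconditioned Jacobi--Davidson Method on Adaptive Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Guo, Liang and Xu for the local multilevel preconditioned Jacobi--Davidson (PJD) method. This method computes the principal eigenpair of a two-dimensional elliptic operator with a piecewise constant coefficient on bisection meshes. We assume that the coarse mesh resolves the coefficient and is sufficiently fine, that the Jacobi smoother is suitably damped, and that the initial Rayleigh quotient does not exceed the coarse principal eigenvalue. The proof follows the shifted energy of the current iterate through one multilevel sweep, and imports only two standard inequalities for the source problem. It yields a sharper convergence factor, which for a fixed coefficient is uniform in the mesh levels and the degrees of freedom. The original estimates follow for every value in $(0,1]$ of their auxiliary parameter. An example shows that they cannot hold throughout the larger interval originally stated.
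\end{abstract}

\noindent\textbf{Keywords:} elliptic eigenvalue problems, adaptive finite elements, local multilevel method, Jacobi--Davidson method, Rayleigh quotient

\section{Introduction}

Re-entrant corners and jumps of the coefficient make the eigenfunctions of an elliptic operator singular. Adaptive finite element methods resolve such singularities by repeating the loop
\[
\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.
\]
Dai, Xu and Zhou \cite{DXZ} establish the convergence of this loop for eigenvalue problems, and Carstensen and Gedicke \cite{CG} take the cost of the algebraic solver into account. For the total cost to be optimal, the solver should reduce the error by a factor that does not deteriorate under refinement.

The Jacobi--Davidson method \cite{SV} can serve as such a solver once its correction equation is preconditioned. Zhao, Hwang and Cai \cite{ZHC} use two-level domain decomposition for this purpose. Wang and Xu \cite{WX} analyse a method of this type for the principal eigenpair, and Liang, Wang and Xu \cite{LWX} treat multiple and clustered eigenvalues.

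On adaptive meshes, local multilevel methods are the natural preconditioners. For source problems they are analysed by Wu and Chen \cite{WC}, by Xu, Chen and Hoppe \cite{XCH} and, with discontinuous coefficients, by Chen, Xu and Zheng \cite{CXZ}. Guo, Liang and Xu \cite{GLX} apply a local multilevel sweep to the shifted operator and prove that the resulting PJD method converges uniformly when the coarse mesh is fine enough. Their proof splits the new error into a principal part and two remainders. It then needs bounds for the error propagation operator and its adjoint, and comparisons between the spectral projectors on different levels. Liang, Xu and Zhang \cite{LXZ} follow the same route for the Maxwell problem. The short general theory of Argentati et al.\ \cite{AKNOZ} does not apply directly. It assumes a contraction for the unshifted operator, whereas the sweep in \cite{GLX} is shifted and omits one coarse direction.

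In this paper we prove the theorem of \cite{GLX}, under its hypotheses on the coarse mesh, the damping and the initial value, without any of these operator estimates. We apply the sweep to the iterate itself. The shifted energy of the iterate is zero, the sweep makes it negative, and the resulting function lies in the next search space. Hence the Rayleigh quotient drops by at least a multiple of the squared size of the corrections. The same corrections bound the error from above, and comparing the two inequalities gives the theorem. The only multilevel results that we quote are the two inequalities of \cite{CXZ} on which \cite{GLX} also rests. They involve neither a shift nor an eigenvalue.

The ingredients have a history. The observation that relaxation with the Rayleigh quotient as shift lowers this quotient goes back at least to Ruhe \cite{Ruhe}. Cai, Mandel and McCormick \cite{CMM} study multigrid cycles of this kind, and Chan and Sharapov \cite{CS} minimize the Rayleigh quotient successively over subspaces. Telescoping the energy and testing against a stable decomposition is the classical argument for product methods \cite{BPWX,Xu}, which \cite{GLX} applies to the error. Our contribution is to run this argument on the iterate, where the indefiniteness of the shifted form does no harm.

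Section 2 fixes the notation and Section 3 recalls the method. Section 4 contains the preliminary estimates, and Section 5 proves the theorem. Section 6 gives an example concerning the range of an auxiliary parameter in the statement of \cite{GLX}.

\section{Model problem}

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain, and let $\rho\ge1$ be piecewise constant with maximum $\rho_{\max}$. Put
\[
a_\rho(v,w)=\int_\Omega\rho\,\nabla v\cdot\nabla w\,dx,\qquad b(v,w)=\int_\Omega vw\,dx,
\]
with norms $\|\cdot\|_A$ and $\|\cdot\|_0$. We consider the problem of finding $\lambda\in\mathbb R$ and $0\ne u\in H_0^1(\Omega)$ with
\begin{equation}\label{evp}
a_\rho(u,v)=\lambda\, b(u,v)\qquad\forall\,v\in H_0^1(\Omega).
\end{equation}
Its eigenvalues are $0<\lambda_1<\lambda_2\le\cdots$, and $u_1$ is a principal eigenfunction with $\|u_1\|_0=1$.

Let $\mathcal T_0$ be a quasi-uniform, shape-regular triangulation of mesh size $h_0$, with $\rho$ constant on each triangle. Let $\mathcal T_1,\dots,\mathcal T_L$ be successive conforming refinements by newest vertex bisection, as in \cite{CXZ,GLX}, and let $h_{\min}$ be the smallest element diameter of $\mathcal T_L$. The continuous piecewise linear spaces are $V_0\subset\dots\subset V_L\subset H_0^1(\Omega)$.

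The Galerkin eigenpairs of \eqref{evp} in $V_l$ are $(\lambda_{i,l},u_{i,l})$, with $\|u_{i,l}\|_0=1$. The min-max principle gives $\lambda_i\le\lambda_{i,L}\le\lambda_{i,0}$. We write $U_2^l$ for the orthogonal complement of $u_{1,l}$ in $V_l$, which is the same for $a_\rho$ and $b$, and $Q_2^l:V_l\to U_2^l$ for the orthogonal projector. The quality of the coarse space is measured by
\[
\delta_0=\inf_{v\in V_0}\|u_1-v\|_A,
\]
which is $\delta_0(\lambda_1)$ in \cite{GLX} and tends to zero with $h_0$.

For $l\ge1$, let $\phi_{l,i}$, $1\le i\le\widetilde m_l$, be the nodal basis functions of $V_l$ that are not nodal basis functions of $V_{l-1}$, and put $V_{l,i}=\spn\{\phi_{l,i}\}$. Friedrichs' inequality, and the fact that at most three $\phi_{l,i}$ are nonzero on a triangle of $\mathcal T_l$, give
\begin{equation}\label{local}
\|v_{l,i}\|_0\le h_0\|v_{l,i}\|_A,\qquad
\Big\|\sum_i v_{l,i}\Big\|_A^2\le3\sum_i\|v_{l,i}\|_A^2
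\qquad(v_{l,i}\in V_{l,i},\ l\ge1).
\end{equation}
On the coarsest level we set $\widetilde m_0=1$ and $V_{0,1}=U_2^0$. Throughout, $h_0$ is so small that
\begin{equation}\label{small}
h_0\le\tfrac13,\qquad 4\lambda_1h_0^2\le1,\qquad \delta_0\le1,\qquad
\lambda_{1,0}\le\min\{2\lambda_1,\tfrac12(\lambda_1+\lambda_2)\}.
\end{equation}

\section{The adaptive multilevel PJD method}

We recall the method of \cite{GLX} in variational form. Given an iterate $u^j\in V_L$ with $\|u^j\|_0=1$ and $\lambda^j=\|u^j\|_A^2$, define the shifted form and the residual $r^j\in V_L$ by
\[
(v,w)_{E^j}=a_\rho(v,w)-\lambda^jb(v,w),\qquad b(r^j,v)=-(u^j,v)_{E^j}\quad\forall\,v\in V_L.
\]

\begin{algo}\label{alg}
Start from a normalized $u^0\in V_L$, in practice the result on level $L-1$, and put $W^0=\spn\{u^0\}$. For $j=0,1,\dots$:
\begin{enumerate}
\item Compute $t^{j+1}=B_L^jr^j-b(B_L^jr^j,u^j)\,u^j$, with $B_L^j$ from Definition \ref{prec}.
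\item Put $W^{j+1}=W^j+\spn\{t^{j+1}\}$, and let $(\lambda^{j+1},u^{j+1})$ be the first Galerkin eigenpair of \eqref{evp} in $W^{j+1}$, with $\|u^{j+1}\|_0=1$.
\end{enumerate}
\end{algo}

We assume $\lambda^0\le\lambda_{1,0}$; in \cite{GLX} this inequality is taken to be strict. Since the search spaces are nested,
\begin{equation}\label{order}
\lambda_1\le\lambda_{1,L}\le\lambda^{j+1}\le\lambda^j\le\lambda_{1,0}.
\end{equation}
On $U_2^L$ and $U_2^0$ we have $\|v\|_A^2\ge\lambda_2\|v\|_0^2$. Together with \eqref{local}--\eqref{order}, this shows that $(\cdot,\cdot)_{E^j}$ is an inner product on $U_2^L$ and on every $V_{l,i}$, $0\le l\le L$. On each of these spaces its norm satisfies
\begin{equation}\label{equiv}
\|v\|_{E^j}^2\le\|v\|_A^2\le\beta\|v\|_{E^j}^2,\qquad\beta=\frac{2\lambda_2}{\lambda_2-\lambda_1}.
\end{equation}

\begin{definition}[Local multilevel preconditioner]\label{prec}
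Let $\gamma_0=1$ and $\gamma_l=\gamma\in(0,1)$ for $l\ge1$. Given $g\in V_L$, put $x_{-1}=0$. For $l=0,\dots,L$, find $\xi_{l,i}\in V_{l,i}$ with
\[
(\xi_{l,i},v)_{E^j}=b(g,v)-(x_{l-1},v)_{E^j}\qquad\forall\,v\in V_{l,i},
\]
and put $x_l=x_{l-1}+\gamma_l\sum_i\xi_{l,i}$. Then $B_L^jg=x_L$.
\end{definition}

The loop printed in \cite[Definition 3.1]{GLX} ends at level $L-1$. The analysis there uses all levels $0,\dots,L$, as we do; otherwise the iterates would never leave $V_{L-1}$.

Let $K_{l,i}^j$ be the $(\cdot,\cdot)_{E^j}$-orthogonal projector from $V_L$ onto $V_{l,i}$, and let $K_l^j=\gamma_l\sum_iK_{l,i}^j$. As in \cite{GLX}, the damping factor $\gamma$ is chosen so that the smoothing constant $\omega$ is less than $2$. That is, for a fixed $\omega\in[1,2)$ and all $l$ and $j$,
\begin{equation}\label{omega}
(K_l^jv,K_l^jv)_{E^j}\le\omega\,(K_l^jv,v)_{E^j}\qquad\forall\,v\in V_L.
\end{equation}
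For $l=0$ this holds with $\omega=1$. For $l\ge1$, \eqref{local} gives the constant $3\gamma/(1-2\lambda_1h_0^2)$, so any $\gamma<2/3$ is admissible for small $h_0$. On meshes without obtuse angles the element stiffness matrices are diagonally dominant. Then $3$ may be replaced by $2$, and any $\gamma<1$ is admissible for small $h_0$.

\section{Preliminaries on multilevel subspaces}

The letter $C$, with or without a subscript, denotes constants that depend only on the geometry, the mesh regularity, $\gamma$ and $\beta$. They do not depend on $L$, $j$, $h_0$ or $h_{\min}$. The values of $\rho$ enter them only through the relative spectral gap in $\beta$, on which the constants of \cite{GLX} depend as well. Since $\rho\ge1$, we have $\lambda_1^{-1}\le C$.

The first lemma is a classical a priori estimate (see \cite{BO}).

\begin{lemma}\label{apriori}
We have $\lambda_{1,0}-\lambda_1\le2\delta_0^2$. Hence any two numbers in \eqref{order} differ by at most $2\delta_0^2$.
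\end{lemma}

\begin{proof}
Let $w$ be the $a_\rho$-orthogonal projection of $u_1$ onto $V_0$. Then
\[
\lambda_1-\delta_0^2=\|w\|_A^2=\lambda_1b(u_1,w)\le\lambda_1\lambda_{1,0}^{-1/2}\|w\|_A.
\]
Thus $\lambda_1-\delta_0^2\le\lambda_1^2/\lambda_{1,0}$, and the claim follows from $\lambda_{1,0}\le2\lambda_1$.
\end{proof}

By a \emph{family} we mean a collection $\mathbf v=(v_{l,i})$ with $v_{l,i}\in V_{l,i}$ for $0\le l\le L$ and $1\le i\le\widetilde m_l$. We write
\[
v_l=\sum_iv_{l,i},\qquad\tn{\mathbf v}^2=\sum_{l,i}\|v_{l,i}\|_A^2,\qquad
C_h^\rho=\min\{|\log h_{\min}|^2,\rho_{\max}\}\ge1.
\]
Next come the two published results that we use. Both concern the source problem. The second is Theorem 5.1 of \cite{CXZ}, restricted to coarse components in $U_2^0\subset V_0$.

\begin{lemma}[Chen, Xu and Zheng \cite{CXZ}]\label{cxz}
\emph{(i) Stable decomposition.} Every $v\in V_L$ can be written as $v=z_0+\sum_{l\ge1}\sum_iv_{l,i}$, with $z_0\in V_0$, $v_{l,i}\in V_{l,i}$ and
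\[
\|z_0\|_A^2+\sum_{l\ge1}\sum_i\|v_{l,i}\|_A^2\le CC_h^\rho\|v\|_A^2.
\]
\emph{(ii) Strengthened Cauchy--Schwarz inequality.} For all families $\mathbf v$ and $\mathbf w$,
\[
\sum_{0\le k<l\le L}a_\rho(v_l,w_k)\le C\,\tn{\mathbf v}\,\tn{\mathbf w}.
\]
\end{lemma}

Because nodal basis functions are nonnegative, part (ii) carries over to the shifted form.

\begin{lemma}\label{shift}
For all families $\mathbf v$ and $\mathbf w$,
\[
\Big\|\sum_{l,i}|v_{l,i}|\Big\|_0\le C\lambda_1^{-1/2}\,\tn{\mathbf v},\qquad
\sum_{0\le k<l\le L}(v_l,w_k)_{E^j}\le C\,\tn{\mathbf v}\,\tn{\mathbf w}.
\]
\end{lemma}

\begin{proof}
For $l\ge1$ we have $|v_{l,i}|=\pm v_{l,i}\in V_{l,i}$. Put $\hat v=\sum_{l\ge1}\sum_i|v_{l,i}|$ and expand $\|\hat v\|_A^2$ by levels. By \eqref{local} for the diagonal terms and Lemma \ref{cxz}(ii) for the others, $\|\hat v\|_A\le C\tn{\mathbf v}$. The first inequality follows on applying $\|\cdot\|_0\le\lambda_1^{-1/2}\|\cdot\|_A$ to $\hat v$ and to $v_{0,1}$. Since $\lambda^j\le2\lambda_1$, it gives
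\[
\lambda^j\sum_{k<l}|b(v_l,w_k)|\le2\lambda_1\,b\Big(\sum_{l,i}|v_{l,i}|,\sum_{l,i}|w_{l,i}|\Big)\le C\,\tn{\mathbf v}\,\tn{\mathbf w}.
\]
Adding Lemma \ref{cxz}(ii) proves the second inequality.
\end{proof}

\section{The main convergence result}

As in \cite{GLX}, the error of the $j$-th iterate is $e_L^j=-Q_2^Lu^j$.

\begin{theorem}\label{main}
Assume $\lambda^0\le\lambda_{1,0}$ and \eqref{omega}. There are constants $C_1\ge2$ and $C_2$ such that, for $h_0$ below a threshold independent of $L$ and $j$, the iterates of Algorithm \ref{alg} satisfy
\[
\|e_L^{j+1}\|_{E^j}\le\theta_*\|e_L^j\|_{E^j},\qquad
\lambda^{j+1}-\lambda_{1,L}\le\theta_*^2\,(\lambda^j-\lambda_{1,L}),
\]
where
\[
\theta_*=\sqrt{1-\frac{2-\omega}{C_1C_h^\rho}+C_2\delta_0^2}.
\]
\end{theorem}

We have $\theta_*<1$ as soon as $C_1C_2C_h^\rho\delta_0^2<2-\omega$. Since $C_h^\rho\le\rho_{\max}$, for a fixed coefficient and small $h_0$ the factor is bounded away from $1$ uniformly in $L$.

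To recover the form given in \cite[Theorem 1]{GLX}, put $\tilde C_h^\rho=\min\{|\log h_{\min}|,\rho_{\max}\}$ and
\[
\eta_A(V_0)=\sup_{\|f\|_0=1}\ \inf_{v\in V_0}\|\psi_f-v\|_A,
\]
where $\psi_f\in H_0^1(\Omega)$ solves $a_\rho(\psi_f,\cdot)=b(f,\cdot)$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, fix any $C_3\ge0$. Let $h_0$ also be so small that $C_3\tilde C_h^\rho\delta_0\eta_A(V_0)\le1$ and
\[
\theta=\sqrt{1-\frac{(2-\omega)\big(1-C_3\tilde C_h^\rho\delta_0\eta_A(V_0)\big)^2}{C_1C_h^\rho}+C_2\delta_0^2}<1.
\]
Then, for every $\alpha^j\in(0,1]$,
\begin{align}
\|e_L^{j+1}\|_{E^j}&\le\{1-\alpha^j(1-\theta)+C\delta_0\}\,\|e_L^j\|_{E^j},\notag\\
\lambda^{j+1}-\lambda_{1,L}&\le\{1-\alpha^j(1-\theta)+C\delta_0\}^2(\lambda^j-\lambda_{1,L}),\label{glx}
\end{align}
and the term $C\delta_0$ may be omitted.
\end{corollary}

\begin{proof}
We have $\theta_*\le\theta\le1-\alpha^j(1-\theta)$.
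\end{proof}

\begin{remark}\label{alpha}
The number $\alpha^j$ does not occur in the algorithm. It is a parameter chosen in the proof in \cite{GLX}, where its range is given as $(0,1/(1-\theta))$. The triangle inequality in Lemma 9 of that paper requires $\alpha^j\le1$, and Corollary \ref{cor} covers all these values. If \eqref{glx} is read as a claim about every $\alpha^j<1/(1-\theta)$, it is false; see Section \ref{sec:example}.
\end{remark}

For the proof, fix $j$ and write $u=u^j$, $e=e_L^j$, $E=E^j$ and $\varepsilon=\lambda^j-\lambda_{1,L}$. We run the sweep on $u$ itself:
\[
y_{-1}=u,\qquad d_{l,i}=\gamma_lK_{l,i}^jy_{l-1},\qquad y_l=y_{l-1}-d_l\qquad(0\le l\le L),
\]
where $d_l=\sum_id_{l,i}=K_l^jy_{l-1}$. By construction,
\begin{equation}\label{sweep}
u=y_{l-1}+\sum_{k<l}d_k,\qquad (y_{l-1},v)_E=\gamma_l^{-1}(d_{l,i},v)_E\quad\forall\,v\in V_{l,i}.
\end{equation}
Comparison with Definition \ref{prec} for $g=r^j$ shows that $y_l=u+x_l$. Hence
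\begin{equation}\label{inW}
y_L=u+B_L^jr^j\in\spn\{u,t^{j+1}\}\subset W^{j+1}.
\end{equation}
Let $D=\tn{\mathbf d}$ be the size of the family of corrections. The theorem follows from two estimates, which are proved in the subsections below:

\medskip
\noindent\textbf{(A1)}\quad $(2-\omega)D^2\le C(\lambda^j-\lambda^{j+1})$,

\smallskip
\noindent\textbf{(A2)}\quad $\|e\|_E^2\le CC_h^\rho\big(D^2+\delta_0^2\|e\|_E^2\big)$.

\medskip
We also need the link between the two error measures, as in \cite{GLX}. The form
\[
F(v,w)=a_\rho(v,w)-\lambda_{1,L}b(v,w)=(v,w)_E+\varepsilon\, b(v,w)
\]
is positive semidefinite on $V_L$, and $u_{1,L}$ lies in its kernel. Therefore
\[
\lambda^m-\lambda_{1,L}=F(u^m,u^m)=\|e_L^m\|_E^2+\varepsilon\|e_L^m\|_0^2\qquad(m=j,\,j+1).
\]
Since $\varepsilon\le2\delta_0^2$ by Lemma \ref{apriori}, and $\|e\|_0\le C\|e\|_E$ by \eqref{equiv}, we obtain
\begin{equation}\label{link}
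\|e_L^{j+1}\|_E^2\le\lambda^{j+1}-\lambda_{1,L},\qquad
\|e\|_E^2\le\varepsilon\le(1+C\delta_0^2)\|e\|_E^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Eliminating $D$ from (A1) and (A2) gives
\[
\lambda^j-\lambda^{j+1}\ge\Big(\frac{2-\omega}{C_1C_h^\rho}-C\delta_0^2\Big)\|e\|_E^2,
\]
where we may take $C_1\ge2$. Combining this with \eqref{link}, we get
\[
\|e_L^{j+1}\|_E^2\le\lambda^{j+1}-\lambda_{1,L}=\varepsilon-(\lambda^j-\lambda^{j+1})\le\theta_*^2\|e\|_E^2\le\theta_*^2\,\varepsilon.
\]
This chain contains both assertions.
\end{proof}

\subsection{The estimate of the decrease}

We prove (A1). By \eqref{omega}, \eqref{sweep} and \eqref{equiv}, each level lowers the shifted energy:
\begin{align*}
(y_{l-1},y_{l-1})_E-(y_l,y_l)_E&=2(y_{l-1},d_l)_E-(d_l,d_l)_E\ge(2-\omega)(y_{l-1},d_l)_E\\
&=\frac{2-\omega}{\gamma_l}\sum_i\|d_{l,i}\|_E^2\ge\frac{2-\omega}{\beta}\sum_i\|d_{l,i}\|_A^2.
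\end{align*}
Sum over $l$, and recall that $(u,u)_E=0$. By \eqref{inW} we have $\|y_L\|_A^2\ge\lambda^{j+1}\|y_L\|_0^2$, so
\[
\frac{2-\omega}{\beta}D^2\le-(y_L,y_L)_E\le(\lambda^j-\lambda^{j+1})\|y_L\|_0^2.
\]
Lemma \ref{shift} gives $\|y_L\|_0=\|u-\sum_ld_l\|_0\le1+CD$, and Lemma \ref{apriori} gives $\lambda^j-\lambda^{j+1}\le2\delta_0^2$. Hence
\[
(2-\omega)D^2\le C(\lambda^j-\lambda^{j+1})+C\delta_0^2D^2.
\]
When $h_0$ is so small that $C\delta_0^2\le(2-\omega)/2$, the last term is absorbed on the left. This proves (A1). \qed

\subsection{The estimate of the error}

We prove (A2). Decompose $Q_2^Lu$ by Lemma \ref{cxz}(i), and split its coarse part orthogonally as $z_0=s\,u_{1,0}+v_{0,1}$ with $v_{0,1}\in U_2^0$. Since $\|z_0\|_A^2=\lambda_{1,0}s^2+\|v_{0,1}\|_A^2$, we obtain from \eqref{equiv} a family $\mathbf v$ with
\begin{equation}\label{dec}
Q_2^Lu=s\,u_{1,0}+\sum_{l=0}^Lv_l,\qquad |s|+\tn{\mathbf v}\le C\sqrt{C_h^\rho}\,\|e\|_E.
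\end{equation}
As $u_{1,L}$ is orthogonal to $U_2^L$ in both $a_\rho$ and $b$,
\begin{equation}\label{test}
\|e\|_E^2=(u,Q_2^Lu)_E=s\,(u,u_{1,0})_E+\sum_{l=0}^L(u,v_l)_E.
\end{equation}
The sum is controlled by the corrections. Indeed, \eqref{sweep}, \eqref{equiv} and Lemma \ref{shift} give
\[
\sum_l(u,v_l)_E=\sum_{l,i}\gamma_l^{-1}(d_{l,i},v_{l,i})_E+\sum_{k<l}(v_l,d_k)_E\le CD\,\tn{\mathbf v}.
\]
The remaining term belongs to the direction that the sweep omits. The Cauchy--Schwarz inequality for $F$, Lemma \ref{apriori} and \eqref{link} give
\[
|(u,u_{1,0})_E|\le|F(u,u_{1,0})|+\varepsilon\le\sqrt{\varepsilon(\lambda_{1,0}-\lambda_{1,L})}+\varepsilon\le C\delta_0\sqrt\varepsilon\le C\delta_0\|e\|_E.
\]
Inserting these two bounds and \eqref{dec} into \eqref{test}, we find
\[
\|e\|_E\le C\sqrt{C_h^\rho}\,\big(D+\delta_0\|e\|_E\big).
\]
Squaring proves (A2). \qed

\section{An example on the range of the parameter}\label{sec:example}

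This section is not needed for the proof; it justifies Remark \ref{alpha}. Let $\rho\equiv1$. If \eqref{glx} held for all $\alpha^j<1/(1-\theta)$, then letting $\alpha^j$ approach the endpoint would give
\[
\lambda^{j+1}-\lambda_{1,L}\le C\delta_0^2(\lambda^j-\lambda_{1,L}).
\]
The reduction factor would then tend to zero with $h_0$. The following example rules this out for every $\gamma$.

\begin{example}
Let $\Omega=(0,1)^2$ and $\rho\equiv1$. Divide $\Omega$ into $n^2$ equal squares, $n\ge3$, and cut each square along its diagonal of slope $-1$. This gives $\mathcal T_0$, with the diagonals as refinement edges. Obtain $\mathcal T_1$ by bisecting the two triangles of the corner square at $(0,0)$, and $\mathcal T_2$ by doing the same at $(1,1)$. Take $L=2$ and $u^0=u_{1,1}$. Then $\lambda^0<\lambda_{1,0}$ and
\[
\liminf_{n\to\infty}\frac{\lambda^1-\lambda_{1,2}}{\lambda^0-\lambda_{1,2}}\ge\frac1{16}.
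\]
\end{example}

\begin{proof}
Both bisected diagonals end on $\partial\Omega$, so each refinement adds one basis function and changes none. Let $\phi$ be the function added on level $2$. Let $\chi\in V_1$ be the basis function at the only vertex of the square at $(1,1)$ that lies inside $\Omega$. Then
\[
\|\phi\|_A^2=\|\chi\|_A^2=4,\qquad a_\rho(\phi,\chi)=-1.
\]
The stiffness matrix of $\mathcal T_1$ is an irreducible M-matrix and the mass matrix is nonnegative. By the Perron--Frobenius theorem, we may take $u^0$ positive at all interior nodes. On the square in question we then have $u^0=c\chi$ with $c>0$, so
\[
R:=(u^0,\phi)_{E^0}=-c\,\big(1+\lambda^0b(\chi,\phi)\big)\ne0.
\]
The same computation one level lower shows that $u_{1,0}$ is not an eigenfunction in $V_1$, whence $\lambda^0<\lambda_{1,0}$. Since $(u^0,v)_{E^0}=0$ for all $v\in V_1$, the corrections on levels $0$ and $1$ vanish, and $W^1=\spn\{u^0,\phi\}$.

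Let $w$ be either $\phi$ or $\phi'=\phi+\chi/4$. In both cases $(u^0,w)_{E^0}=R$ and $\|w\|_0=O(h_0)$. Let $\lambda^0-\Delta_w$ be the first Galerkin eigenvalue in $\spn\{u^0,w\}$, so that $0<\Delta_w\le\lambda^0=O(1)$. The characteristic equation of this $2\times2$ problem is
\[
\Delta_w\big(\|w\|_A^2-(\lambda^0-\Delta_w)\|w\|_0^2\big)=\big(R+\Delta_w\,b(u^0,w)\big)^2.
\]
It gives $|R|=\Delta_w^{1/2}\big(\|w\|_A+O(h_0)\big)$. As $\|\phi'\|_A^2=15/4$, we conclude that $\Delta_\phi/\Delta_{\phi'}\to15/16$. The claim follows from $\lambda^0-\lambda^1=\Delta_\phi$ and $\lambda^0-\lambda_{1,2}\ge\Delta_{\phi'}$.
\end{proof}

\section{Conclusion}

For a sufficiently fine coarse mesh, a suitably damped smoother and $\lambda^0\le\lambda_{1,0}$, the convergence of the local multilevel PJD method follows from two inequalities for the corrections of a single sweep. One bounds the decrease of the Rayleigh quotient from below, and the other bounds the error from above. The argument recovers the estimates of \cite{GLX} for $0<\alpha^j\le1$ and removes their perturbation term of first order in $\delta_0$.

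\begin{thebibliography}{99}

\bibitem{AKNOZ} M.~E. Argentati, A.~V. Knyazev, K.~Neymeyr, E.~E. Ovtchinnikov and M.~Zhou, Convergence theory for preconditioned eigenvalue solvers in a nutshell, \emph{Found. Comput. Math.} 17 (2017), 713--727.

\bibitem{BO} I.~Babu\v{s}ka and J.~E. Osborn, Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems, \emph{Math. Comp.} 52 (1989), 275--297.

\bibitem{BPWX} J.~H. Bramble, J.~E. Pasciak, J.~Wang and J.~Xu, Convergence estimates for product iterative methods with applications to domain decomposition, \emph{Math. Comp.} 57 (1991), 1--21.

\bibitem{CMM} Z.~Cai, J.~Mandel and S.~McCormick, Multigrid methods for nearly singular linear equations and eigenvalue problems, \emph{SIAM J. Numer. Anal.} 34 (1997), 178--200.

\bibitem{CG} C.~Carstensen and J.~Gedicke, An adaptive finite element eigenvalue solver of asymptotic quasi-optimal computational complexity, \emph{SIAM J. Numer. Anal.} 50 (2012), 1029--1057.

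\bibitem{CS} T.~F. Chan and I.~Sharapov, Subspace correction multi-level methods for elliptic eigenvalue problems, \emph{Numer. Linear Algebra Appl.} 9 (2002), 1--20.

\bibitem{CXZ} H.~Chen, X.~Xu and W.~Zheng, Local multilevel methods for second-order elliptic problems with highly discontinuous coefficients, \emph{J. Comput. Math.} 30 (2012), 223--248.

\bibitem{DXZ} X.~Dai, J.~Xu and A.~Zhou, Convergence and optimal complexity of adaptive finite element eigenvalue computations, \emph{Numer. Math.} 110 (2008), 313--355.

\bibitem{GLX} J.~Guo, Q.~Liang and X.~Xu, Local multilevel preconditioned Jacobi-Davidson method for elliptic eigenvalue problems on adaptive meshes, arXiv:2511.18996 (2025).

\bibitem{LWX} Q.~Liang, W.~Wang and X.~Xu, A two-level block preconditioned Jacobi-Davidson method for multiple and clustered eigenvalues of elliptic operators, \emph{SIAM J. Numer. Anal.} 62 (2024), 998--1019.

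\bibitem{LXZ} Q.~Liang, X.~Xu and Q.~Zhang, Adaptive multilevel methods for the Maxwell eigenvalue problem, arXiv:2603.29718 (2026).

\bibitem{Ruhe} A.~Ruhe, SOR-methods for the eigenvalue problem with large sparse matrices, \emph{Math. Comp.} 28 (1974), 695--710.

\bibitem{SV} G.~L.~G. Sleijpen and H.~A. van der Vorst, A Jacobi-Davidson iteration method for linear eigenvalue problems, \emph{SIAM Rev.} 42 (2000), 267--293.

\bibitem{WX} W.~Wang and X.~Xu, On the convergence of a two-level preconditioned Jacobi-Davidson method for eigenvalue problems, \emph{Math. Comp.} 88 (2019), 2295--2324.

\bibitem{WC} H.~Wu and Z.~Chen, Uniform convergence of multigrid V-cycle on adaptively refined finite element meshes for second order elliptic problems, \emph{Sci. China Ser. A} 49 (2006), 1405--1429.

\bibitem{Xu} J.~Xu, Iterative methods by space decomposition and subspace correction, \emph{SIAM Rev.} 34 (1992), 581--613.

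\bibitem{XCH} X.~Xu, H.~Chen and R.~H.~W. Hoppe, Optimality of local multilevel methods on adaptively refined meshes for elliptic boundary value problems, \emph{J. Numer. Math.} 18 (2010), 59--90.

\bibitem{ZHC} T.~Zhao, F.-N. Hwang and X.-C. Cai, Parallel two-level domain decomposition based Jacobi-Davidson algorithms for pyramidal quantum dot simulation, \emph{Comput. Phys. Commun.} 204 (2016), 74--81.

\end{thebibliography}

\end{document}
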